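# Last-Iterate Convergence with Linear Speedup and No Communication in Zero-Sum Games via Anchor-Regularized Learning in Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in games whose roles are each filled by $N$ agents. In every round the agents are matched at random, and each observes only its own action and a noisy loss. They share a clock and exchange no messages. We give an anchor-regularized rule, with no knowledge of $N$ or of the game, under which the population strategy has gap $\widetilde O(1/\sqrt{Nt}+1/t)$ at every round $t$. This holds in every zero-sum matrix game and every pairwise zero-sum polymatrix game, with a constant that depends on the game but not on $N$. Up to logarithmic factors, the first term is optimal even if all samples are pooled, and the second is optimal for rules that do not know $N$. The dependence on the game is unavoidable. In some games, every rule with this rate leaves each agent of one role with a constant error about the equilibrium, for a time exponential in a power of $N$. When $N$ is known and large, a second rule with a short signaling stage attains $\widetilde O(1/\sqrt{Nt})$ in almost every general-sum game. No rule does so in all finite games.

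## 1 Introduction

This paper studies last-iterate convergence under bandit feedback when many learners play the same game. Nash (1950) proposed reading a mixed equilibrium as the average behavior of populations whose members learn from experience. The same situation arises when independently trained agents meet through random matchmaking. With $N$ agents per role, $t$ rounds produce $Nt$ plays, of which each agent sees only $t$. We ask which of these two numbers determines the distance from equilibrium.

Existing rates concern one learner per role. Anonymous (2027) showed that anchor-regularized follow-the-regularized-leader (AR-FTRL) reaches the statistical rate $\widetilde O(T^{-1/2})$ at its epoch boundaries, provided that the equilibrium is unique and fully mixed. Their constant depends on the game through an error bound. Going below $t^{-1/2}$ in a population raises a new difficulty: once the gap is that small, no agent can detect it. The population must keep correcting an error that none of its members can see.

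Anchor updates can do this because they are affine away from the boundary of the simplex. Under an affine update, the agents' sampling errors cancel in the population mean while their small responses to the true gradient add up. The boundary destroys this cancellation, since it turns noise into drift. We therefore add a *receding margin*, a penalty that steers agents away from the points where the update fails to be affine and that introduces no bias.

Our contributions are threefold.

1. **Linear speedup.** In every zero-sum game, the resulting rule has gap $\widetilde O(1/\sqrt{Nt}+1/t)$ at every round, with a game-dependent constant (Theorem 6.2). Accuracy $\varepsilon$ thus takes $\widetilde O(1/(N\varepsilon^2)+1/\varepsilon)$ rounds.
2. **Optimality and individual ignorance.** Both terms are necessary for rules that do not know $N$, and no speedup is uniform over games (Theorem 6.3). In a family of $2\times2$ games, fast convergence of the population prevents the row agents from learning the equilibrium (Theorem 6.4).
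3. **General-sum games.** For known and large $N$, the pooled rate is attainable in almost every finite game after a polylogarithmic initial stage that uses signaling (Theorem 7.1). It is not attainable in every finite game (Theorem 7.2).

**Table 1:** Last-iterate guarantees in zero-sum games under bandit feedback. The last two rows have game-dependent constants.

| Work | Setting | Gap |
|---|---|---|
| Cai et al. (2023) | $N=1$, every round | $\widetilde O(t^{-1/8})$ |
| Fiegel et al. (2025; 2026) | $N=1$, every round | $\widetilde O(t^{-1/4})$ |
| Hait et al. (2026); Zhang (2026) | $N=1$, every round, opponent's actions observed | $\widetilde O(t^{-1/2})$ |
| Anonymous (2027) | $N=1$, epoch boundaries, unique fully mixed equilibrium | $\widetilde O(T^{-1/2})$ |
| **This work** | any $N$, every round | $\widetilde O((Nt)^{-1/2}+t^{-1})$ |

## 2 Related Work

**Learning with bandit feedback.** Table 1 lists the closest rates. For $N=1$, our theorem removes both restrictions of Anonymous (2027). The $t^{-1/4}$ lower bound of Fiegel et al. (2025, Theorem 5.1) is stated under the hypothesis that the maximizer's sampled action is never observed. It does not cover our rule, in which each agent uses its own action. For general-sum games, Foster & Young (2006) and Germano & Lugosi (2007) give payoff-based rules with asymptotic guarantees.

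**Populations and averaging.** Fudenberg & Takahashi (2011) study the long-run behavior of fictitious play with heterogeneous beliefs under random matching. The closest rate in form is that of Zhang et al. (2013). They obtain squared error $O(1/(Nt)+1/t^2)$ when a server averages $N$ estimators for a smooth, locally strongly convex problem. Our problem is constrained and has no curvature, and the agents generate each other's data. Brown & Rosenthal (1990) rejected minimax play for individuals in an experiment whose aggregate frequencies were close to minimax. Theorem 6.4 gives a setting where such a discrepancy is forced, in the spirit of Grossman & Stiglitz (1980).

**Anchors and exact regularization.** Anchor resets come from Perolat et al. (2021), Abe et al. (2024) and Anonymous (2027). Our two inner steps form the extragradient step of Korpelevich (1976) and Nemirovski (2004). Its contraction under error bounds follows ideas of Tseng (1995) and Wei et al. (2021). The margin is an exact regularization in the sense of Mangasarian & Meyer (1979), and we use it to identify the active constraints (Burke & Moré, 1988). The signaling stage in Section 7 resembles implicit communication in multiplayer bandits (Boursier & Perchet, 2019).

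## 3 Preliminaries

**Finite games.** There are $n\ge2$ roles with disjoint action sets $\mathcal A_i$ and mean losses $\ell_i$ with values in $[-1,1]$. Let $\mathcal Z=\prod_i\Delta(\mathcal A_i)$, and let $F_j(z)$ be the expected loss of action $j$ against $z\in\mathcal Z$. We call the game *zero-sum* if $F(z)=Mz$ with $M^\top=-M$. This covers pairwise zero-sum polymatrix games, and matrix games, for which $F(x,y)=(Ay,-A^\top x)$.

**Gap function.** Let $\mathrm{GAP}(z)=\max_{z'\in\mathcal Z}\langle F(z),z-z'\rangle$. Its zeros are the Nash equilibria. For a matrix game it is the duality gap.

**Population protocol.** Each role has agents $a=1,\dots,N$. In round $t$, every agent chooses a mixed strategy and independently draws an action. The agents are split uniformly at random into $N$ groups, each with one agent per role. Each agent then observes a loss.

A *rule* determines an agent's strategy from its role, the round number, a private random seed, and its own past actions and losses. The rule is *oblivious* if it does not depend on $N$.

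We stack the strategies of the agents with index $a$ into $z^a\in\mathcal Z$ and write $\mathbf z=(z^a)_a$. A bar denotes the average over $a$, so $\bar z^t$ is the population strategy in round $t$. Every agent faces the expected losses $F(\bar z^t)$. Hence $\mathrm{GAP}(\bar z^t)$ is an agent's average gain from deviating, summed over the roles.

**Additional notation.** Norms are Euclidean, and $\|\mathbf z\|^2=\frac1N\sum_a\|z^a\|^2$. The constants $c,C>0$ may change between lines and may depend on the game. They never depend on $N$, $t$ or the epoch.

## 4 Anchor-Regularized Learning with a Receding Margin

In epoch $k$, an agent with anchor $r$ responds to a loss vector $g$ by

$$P_k(r,g)=\arg\min_{z}\Big\{\langle g,z\rangle+\psi_k(z)+\frac k2\|z-r\|^2\Big\},\qquad \psi_k(z)=\frac12\sum_j\Big(\frac1k-z_j\Big)_+^2,$$

where $z$ ranges over its simplex. We use the same notation for the stacked map on $\mathcal Z$.

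To *evaluate* a strategy $w$, the agent plays $z=(1-\gamma_k)w+\gamma_ku$ for $2^k$ rounds. Here $u$ is uniform and $\gamma_k=\min\{1,k^{16}2^{-k}\}$. From its actions $I_s$ and losses $R_s$, it forms the estimate

$$g_j=2^{-k}\sum_s R_s\mathbf 1\{I_s=j\}/z_j.$$

> **Algorithm 1 (AR-Margin), for one agent.**
> Set $r\leftarrow u$. For $k=1,2,\dots$, repeat the following update $k^4$ times.
> 1. Evaluate $r$ to obtain $g$, and set $w\leftarrow P_k(r,g)$.
> 2. Evaluate $w$ to obtain $g'$, and reset the anchor to $r^+=P_k(r,g')$.

The algorithm's only input is the agent's own action set.

## 5 Warm-up: Exact Gradient Feedback

We first study the *exact update*, in which every agent receives $g=F(\bar r)$ and $g'=F(\bar w)$. The anchors may differ arbitrarily across agents. The analysis starts from strict complementarity.

**Lemma 5.1** (after Goldman & Tucker, 1956). *Every zero-sum game has an equilibrium $z^*$, with support $S$, and a constant $\rho>0$ with the following properties. Every action in $S$ has probability at least $\rho$. Every other action is worse than a best response by at least $\rho$.*

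Let $L$ be the space of vectors that vanish off $S$ and sum to zero within each role. Let $\Pi$ be the orthogonal projection onto $L$, and let $J=\Pi M\Pi$. For $j\in\mathcal A_i$, let $e_j(g)$ be $g_j$ minus the average of $g$ over $S\cap\mathcal A_i$. Then $e_j(g)=(\Pi g)_j$ on $S$. Define

$$
\begin{aligned}
K_k&=\{z\in\mathcal Z: z_j\ge1/k\text{ on }S,\ z_j=0\text{ off }S\},\\
G_k&=\{g: e_j(g)=0\text{ on }S,\ e_j(g)\ge1/k\text{ off }S\},\\
\mathcal E_k&=\{\mathbf p: p^a\in K_k\text{ for all }a,\ F(\bar p)\in G_k\}.
\end{aligned}
$$

These sets increase with $k$. The mean of every population in $\mathcal E_k$ is an exact equilibrium.

**Theorem 5.2** (Contraction uniform in the population size). *Consider a zero-sum game and $k\ge\max\{2/\rho,2\|M\|\}$. For all $N$, all anchors $\mathbf r$ and all $\mathbf p\in\mathcal E_k$, the exact update satisfies*

$$\|\mathbf r^+-\mathbf p\|\le\|\mathbf r-\mathbf p\|,\qquad \|\mathbf w-\mathbf r\|\le\sqrt2\,\mathrm{dist}(\mathbf r,\mathcal E_k),$$

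$$\mathrm{dist}(\mathbf r^+,\mathcal E_k)\le(1-ck^{-2})\,\mathrm{dist}(\mathbf r,\mathcal E_k).$$

Both results are proved in Appendix A.

## 6 Main Result: Bandit Feedback

### 6.1 Feedback model and convergence guarantee

**Assumption 6.1.** Observed losses lie in $[-1,1]$. Given the past, the actions and the groups, each loss has mean $\ell_i$ at its group's action profile, and different groups have independent losses.

**Theorem 6.2** (Linear speedup at every round). *Let all agents run AR-Margin in a zero-sum game under Assumption 6.1. There are $c,C>0$, depending only on the game, such that the following holds for all $N\ge1$ and $t_0\ge2$. With probability at least $1-Ce^{-c\log^2t_0}$, for all $t\ge t_0$,*

$$\mathrm{GAP}(\bar z^t)\le C\Big(\frac{\log^5t}{\sqrt{Nt}}+\frac{\log^{21}t}{t}\Big).\tag{1}$$

*The same statement holds for any fixed agent's gain from deviating. The right side of (1) also bounds $(\mathbb E\,\mathrm{GAP}(\bar z^t)^2)^{1/2}$ for every $t\ge2$.*

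### 6.2 Proof sketch

The proof, given in Appendix B, uses three consecutive epochs and allows an arbitrary state at their start.

**(1) Coarse convergence.** In epoch $k-2$, Theorem 5.2 brings the population close to $\mathcal E_{k-2}$. Almost every agent ends within $O(k^{-5})$ of $K_{k-2}$.

**(2) The margin recedes.** The margin then drops by at least $k^{-2}$. These agents move only $O(k^{-3})$ during the next two epochs, so their updates are exactly affine.

**(3) Averaging.** The population mean now follows a linear extragradient recursion whose noise is smaller by a factor $\sqrt N$. It reaches this noise level in epoch $k-1$ and remains there throughout epoch $k$.

### 6.3 Lower bounds

In all lower bounds, observed losses take values $\pm1$ and are independent across groups. For $\theta\in[-\frac12,\frac12]$, let $A_\theta$ be the zero-sum game with actions $\sigma_1,\sigma_2\in\{\pm1\}$ and row loss $(\sigma_1-\theta)\sigma_2/4$. In its unique equilibrium, the mean row action is $\theta$. Below, $\Theta\subseteq[-\frac12,\frac12]$ is any set of measure $p>0$.

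**Theorem 6.3** (Optimality). *The following hold with an absolute constant $c>0$.*

*(a) For every rule, if $\theta$ is uniform on $\Theta$, then $\mathbb E\,\mathrm{GAP}(\bar z^t)^2\ge cp^2/(Nt)$ in $A_\theta$. This remains true if the agents share all observations.*

*(b) There are two $2\times2$ zero-sum games with the following property. Under every oblivious rule, $\mathbb E\,\mathrm{GAP}(\bar z^t)$ does not depend on $N$, and its sum over $t$ diverges in at least one of the games.*

*(c) For every rule and all $N,t$, some $2\times2$ zero-sum game has $\mathbb E\,\mathrm{GAP}(\bar z^t)\ge c/\sqrt t$.*

Part (a) applies to game-dependent constants, because any such constant is bounded on some $\Theta$ of positive measure. Letting $N\to\infty$ in part (b) shows that no oblivious rule can replace the second term of (1) by $t^{-1-\delta}$. Part (c) shows that the constant must depend on the game.

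**Theorem 6.4** (Individual ignorance). *Let $\theta$ be uniform on $\Theta$, and let the agents follow any rule in $A_\theta$. Every estimate $\hat\theta$ computed by one row agent from its first $t$ rounds satisfies*

$$\mathbb E(\hat\theta-\theta)^2\ge\frac{p^2}{2\pi e}\exp\Big(-18\sum_{s\le t}\mathbb E\,\mathrm{GAP}(\bar z^s)^2\Big).$$

Suppose that a rule satisfies (1) in $L^2$, and choose $\Theta$ on which its constant is bounded. The sum is then $O(1+\log^{11}t/N)$. Every row agent therefore has constant error about the equilibrium until $t=\exp(N^{1/11})$, although the mean row strategy is within the bound (1) of it. In particular, no rule can attain (1) by covertly passing an accurate estimate to these agents. Appendix C proves both theorems.

## 7 General-Sum Games

Here the agents know $N$ and the action sets, each of which has at least two elements. "Almost every" refers to Lebesgue measure on the mean losses.

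**Theorem 7.1** (Almost every game). *There is a rule such that, for almost every game, some constants $N_0$ and $C$ have the following property. Under Assumption 6.1, for $N\ge N_0$, with probability at least $1-N^{-2}$,*

$$\mathrm{GAP}(\bar z^t)\le C\sqrt{\log(Nt)/(Nt)}\qquad\text{for all }t\ge C\log^5N.$$

The exceptional set cannot be removed. For $\theta\in[-\frac12,\frac12]$, let $\Gamma_\theta$ have six roles with actions $\sigma_i\in\{\pm1\}$. Role $i$ observes an independent $\pm1$ loss with mean $\sigma_if_i(\sigma)/4$, where

$$f_1=\sigma_2\sigma_3\sigma_4,\quad f_2=\theta-\sigma_1,\quad f_3=\sigma_5,\quad f_4=\sigma_6,\quad f_5=\tfrac12\sigma_2-\sigma_3,\quad f_6=\tfrac12\sigma_2-\sigma_4.$$

**Theorem 7.2** (Not every game). *Fix any rule. Let $\Theta_N$ be the set of $\theta$ for which, in $\Gamma_\theta$, with probability at least $1-N^{-2}$,*

$$\mathrm{GAP}(\bar z^t)\le N^{0.01}/\sqrt{Nt}\qquad\text{for all }t\ge N^{0.01}.$$

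*Then $\Theta_N$ has measure $O(N^{-0.01})$. Consequently, the conclusion of Theorem 7.1 fails in $\Gamma_\theta$ for almost every $\theta$.*

Role 1 must track $\theta$, but it learns only through $f_1$, whose gradient vanishes at the equilibrium. The other populations cannot move far enough to be heard through this channel. Appendices D and E give the proofs.

## 8 Conclusion and Limitations

Independent bandit learners in a zero-sum game can reach the accuracy of their pooled samples, up to logarithmic factors and an additive $\widetilde O(1/t)$. The results require a common clock and uniform matching. The constant in Theorem 6.2 can be exponentially large in the conditioning of the game. We did not optimize the logarithmic factors, and we report no experiments. The general-sum rule needs $N$, signals during its first stage, and computes an equilibrium. Whether an oblivious rule attains (1) in almost every general-sum game remains open.

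## A Proofs for Theorem 5.2

Let $E$ be the matrix that sums the coordinates of each role.

### A.1 Proof of Lemma 5.1

Consider the linear program

$$\max\ \mathbf 1^\top\lambda\quad\text{subject to}\quad s:=Mz-E^\top\lambda\ge0,\quad Ez=\mathbf 1,\quad z\ge0.$$

Every feasible point has $\mathbf 1^\top\lambda=-z^\top s\le0$. The optimal solutions are therefore the equilibria, with $s_j$ the excess loss of action $j$. Since $M^\top=-M$, the dual is the same program.

The Goldman–Tucker theorem states that a solvable linear program has a strictly complementary optimal primal-dual pair. This gives optimal solutions $(z,s)$ and $(z',s')$ with $z'+s>0$. Their midpoint is optimal and satisfies $z^*+s^*>0$. Let $\rho$ be the smallest coordinate of this vector. ∎

### A.2 Proof of Theorem 5.2

**Two inequalities.** Let $g\in G_k$, $p\in K_k$ and $z\in\mathcal Z$. Since $\langle g,z-p\rangle=\langle e(g),z-p\rangle$,

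$$\langle g,z-p\rangle+\psi_k(z)-\psi_k(p)\ge\sum_{j\in S}\tfrac12\big(\tfrac1k-z_j\big)_+^2+\sum_{j\notin S}\Big[\tfrac{z_j}k+\tfrac12\big(\tfrac1k-z_j\big)_+^2-\tfrac1{2k^2}\Big].$$

Each bracket is at least $z_j^2/(2k)$. By Hoffman's (1952) bound, the distance to a nonempty polyhedron is at most a constant times the constraint violation, with a constant independent of the right-hand sides. As $z^*\in K_k$, we obtain

$$\langle g,z-p\rangle+\psi_k(z)-\psi_k(p)\ge\frac ck\,\mathrm{dist}(z,K_k)^2.\tag{2}$$

For any $g$, strong convexity shows that $y=P_k(r,g)$ satisfies

$$\langle g,y-z\rangle+\psi_k(y)-\psi_k(z)\le\frac k2\big(\|z-r\|^2-\|z-y\|^2-\|y-r\|^2\big).\tag{3}$$

**Descent.** Put

$$\Delta^2=\|\mathbf w-\mathbf r\|^2+\|\mathbf r^+-\mathbf w\|^2,\qquad H^2=\frac1N\sum_a\mathrm{dist}(w^a,K_k)^2.$$

Apply (3) with $(y,z)=(w^a,r^{a+})$ and with $(y,z)=(r^{a+},p^a)$. Add the two inequalities and average over $a$. The linear terms sum to

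$$\langle F(\bar w),\bar w-\bar p\rangle+\langle F(\bar r)-F(\bar w),\bar w-\bar r^+\rangle.$$

The first term equals $\langle F(\bar p),\bar w-\bar p\rangle$ by skew-symmetry. The second is at least $-\|M\|\Delta^2/2\ge-k\Delta^2/4$. Using (2) with $g=F(\bar p)$ gives

$$\|\mathbf r^+-\mathbf p\|^2\le\|\mathbf r-\mathbf p\|^2-\tfrac12\Delta^2-ck^{-2}H^2.\tag{4}$$

This proves the first two claims.

**Error bound.** Let $\delta=k\Delta+H$. We show that $\mathrm{dist}(\mathbf r,\mathcal E_k)\le C\delta$. The optimality conditions for $w^a$ are

$$F(\bar r)+\nabla\psi_k(w^a)+k(w^a-r^a)=E^\top\lambda^a+\kappa^a,\qquad \kappa^a\ge0,\quad\langle\kappa^a,w^a\rangle=0.\tag{5}$$

Take the inner product with $w^a-z^*$ and average over $a$. The right side becomes $-\langle\bar\kappa,z^*\rangle$. By skew-symmetry and convexity, the left side is at least

$$\frac1N\sum_a\big[\langle F(z^*),w^a-z^*\rangle+\psi_k(w^a)-\psi_k(z^*)\big]-Ck\Delta.$$

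This is at least $-Ck\Delta$ by (2). Hence $\bar\kappa_j\le C\delta$ on $S$.

The average of $(1/k-w_j^a)_+$ is at most $H$ on $S$ and at least $1/k-H$ off $S$. Averaging (5) therefore gives

$$|e_j(F(\bar r))|\le C\delta\ \text{ on }S,\qquad e_j(F(\bar r))\ge1/k-C\delta\ \text{ off }S.\tag{6}$$

Let $q^a$ be the projection of $w^a$ onto $K_k$. Then $\|\mathbf q-\mathbf r\|\le\delta$, so (6) also holds at $\bar q$. In particular, $J(\bar q-z^*)=\Pi F(\bar q)$ has norm at most $C\delta$. Let $v\in L$ be the component of $\bar q-z^*$ orthogonal to $\ker J$. Then $\|v\|\le C\delta$.

The population $(q^a-v)_a$ satisfies all equalities defining $\mathcal E_k$, and it violates each inequality by at most $C\delta$. The constant population $z^*$ satisfies each inequality with slack at least $\rho/2$. Mixing it in with weight $\min\{1,2C\delta/\rho\}$ gives a point of $\mathcal E_k$ within $O(\delta)$ of $\mathbf r$.

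**Contraction.** In (4), take $\mathbf p$ nearest to $\mathbf r$. The decrease is at least $c\delta^2/k^2\ge ck^{-2}\mathrm{dist}(\mathbf r,\mathcal E_k)^2$, which proves the last claim. ∎

## B Proofs for Theorem 6.2

### B.1 Auxiliary lemmas

**Lemma B.1** (One agent). *Let $k\ge2/\rho$.*

*(a) The map $P_k(r,\cdot)$ is $1/k$-Lipschitz.*

*(b) If $g\in G_k$, then $\mathrm{dist}(P_k(r,g),K_k)\le(1-ck^{-2})\,\mathrm{dist}(r,K_k)$.*

*(c) Let $\hat r=z^*+\Pi(r-z^*)$ and $y=\hat r-\Pi g/k$. If $y_j\ge1/k$ on $S$ and $e_j(g)\ge1/k+2k\|r-\hat r\|$ off $S$, then $P_k(r,g)=y$.*

*Proof.* Part (a) follows from $k$-strong convexity. For (b), combine (2) and (3), comparing with the projection of $r$ onto $K_k$.

For (c), note that $y\in\mathcal Z$ has support $S$. The gradient of the objective at $y$ is

$$h=g-\Pi g+k(\hat r-r)+\nabla\psi_k(y).$$

The last term is $0$ on $S$ and $-1/k$ off $S$. Thus $\Pi h=0$, and off $S$ we have $e_j(h)\ge e_j(g)-2k\|r-\hat r\|-1/k\ge0$. These are the optimality conditions. ∎

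**Lemma B.2** (Averaging under random matching). *Consider any finite game under Assumption 6.1. Suppose that the strategies $\mathbf z$ are held for $B$ rounds. Fix $j\in\mathcal A_i$ and weights $|\alpha_a|\le b$ determined before these rounds. Let*

$$X=\frac1{NB}\sum_{s,a}\alpha_a\big(R_s^a\mathbf 1\{I_s^a=j\}-z_j^aF_j(\bar z)\big),$$

*where $a$ ranges over role $i$. Conditionally on the past, $\Pr(|X|>\lambda b/\sqrt{NB})\le2e^{-c\lambda^2}$.*

*Proof.* Each round contributes conditional mean zero. Within a round, reveal the $nN$ actions one at a time, then the partners of each agent of role $i$, and then the losses of each group.

Changing one action or one group's losses changes one summand. Two choices of partners for an agent can be coupled by at most $n-1$ transpositions, which change at most $n$ summands. The Doob martingale of $X$ therefore has $(n+2)NB$ increments, each of size at most $2nb/(NB)$. Azuma's inequality gives the claim. ∎

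### B.2 Proof of Theorem 6.2

Fix $k$ larger than a constant depending on the game. We consider the epochs $k'\in\{k-2,k-1,k\}$, starting from an arbitrary state.

**Good event.** Call an index $a$ *accurate* if, in all three epochs, its stacked estimates satisfy

$$\|g^a-F(\bar r)\|\le k^{-7},\qquad\|g'^a-F(\bar w)\|\le k^{-7}.$$

Exploration biases an estimate by $O(\gamma_{k'})$. Each importance-weighted observation has magnitude and conditional variance $O(1/\gamma_{k'})$. By Freedman's inequality, one estimate fails with probability at most $C\exp(-c2^{k'}\gamma_{k'}k^{-14})\le Ce^{-ck^2}$. By a union bound and Markov's inequality, the fraction of inaccurate indices is at most $4^{-k}$, except with probability $Ce^{-ck^2}$.

Apply Lemma B.2 to every evaluation and every action $j$, with $\alpha_a=\mathbf 1\{z_j^a\ge1/(2k)\}/z_j^a$ and $\lambda=k$. Except with probability $Ce^{-ck^2}$, all evaluations satisfy

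$$\Big|\frac1N\sum_{a:\,z_j^a\ge1/(2k)}\big(g_j^a-F_j(\bar z)\big)\Big|\le\frac{Ck^2}{\sqrt{N2^k}}.\tag{7}$$

The rest of the argument is deterministic on these two events.

**Step 1: Coarse convergence.** By Lemma B.1(a), the actual $\mathbf w$ and $\mathbf r^+$ are within $C(k^{-8}+2^{-k})\le Ck^{-8}$ of those of the exact update from $\mathbf r$. Half an epoch contracts distances by $e^{-ck^2}$, and the sets $\mathcal E_{k'}$ increase. From the middle of epoch $k-2$ onward, Theorem 5.2 therefore gives

$$\mathrm{dist}(\mathbf r,\mathcal E_{k'})+\|\mathbf w-\mathbf r\|\le Ck^{-6}.\tag{8}$$

In the second half of epoch $k-2$, every accurate estimate is thus within $Ck^{-6}$ of $G_{k-2}$. Let $d=\mathrm{dist}(r^a,K_{k-2})$ for an accurate index. By Lemma B.1(a,b), each update gives $d^+\le(1-ck^{-2})d+Ck^{-7}$. At the end of the epoch,

$$\mathrm{dist}(r^a,K_{k-2})\le Ck^{-5}\qquad\text{for every accurate }a.\tag{9}$$

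**Step 2: Affine updates.** Let $\mathbf p\in\mathcal E_{k-2}$ be nearest to $\mathbf r$ at that time. It also belongs to the two later target sets. Each of the at most $2k^4$ remaining updates increases $\|\mathbf r-\mathbf p\|$ by at most $Ck^{-8}$. Hence $\mathbf r$ and $\mathbf w$ stay within $Ck^{-4}$ of $\mathbf p$. Together with (8), this shows that every accurate estimate $g$ in epochs $k-1$ and $k$ satisfies

$$\|\Pi g\|\le Ck^{-6},\qquad e_j(g)\ge\frac1{k-2}-Ck^{-4}\ \text{ off }S.\tag{10}$$

The true loss vector $F(\bar z^t)$ also satisfies (10).

We claim that Lemma B.1(c) applies to every response of every accurate index in these two epochs. Suppose that it has applied so far. By (9) and (10), the next candidate $y$ is within $Ck^{-5}+2k^4\cdot Ck^{-7}\le Ck^{-3}$ of $K_{k-2}$. The quantity $2k'\|r^a-\hat r^a\|$ is at most $Ck^{-4}$ in the first update and is zero afterward. Since $\frac1{k-2}-\frac1{k'}\ge k^{-2}$, both hypotheses hold for large $k$. This proves the claim.

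**Step 3: Averaging.** Put

$$\xi=\frac{k^2}{\sqrt{N2^k}}+k^{16}2^{-k},\qquad v=\Pi(\bar r-z^*),\qquad v'=\Pi(\bar w-z^*).$$

After the first update of epoch $k-1$, all accurate $r^a$ and $w^a$ lie in $K_k\subseteq z^*+L$. Therefore $\bar r=z^*+v+O(4^{-k})$ and $\Pi F(\bar r)=Jv+O(4^{-k})$. The same holds for $\bar w$ and $v'$.

For $j\in S$, the sum in (7) contains every accurate index. Its inaccurate terms contribute $O(k4^{-k})$. Averaging the affine updates gives

$$v'=v-Jv/k'+O(\xi/k),\qquad v^+=v-Jv'/k'+O(\xi/k).$$

Consequently,

$$Jv^+=\big(I-J/k'+J^2/k'^2\big)Jv+O(\xi/k).$$

The matrix $J/k'$ is skew-symmetric. Its nonzero eigenvalues are $\mathrm i\omega$ with $c/k\le|\omega|\le1/2$. On the range of $J$, the matrix in parentheses is normal, and its eigenvalues have squared modulus $1-\omega^2+\omega^4\le1-ck^{-2}$. Iterating through epoch $k-1$ shows that, throughout epoch $k$,

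$$\|Jv\|+\|Jv'\|\le Ce^{-ck^2}+Ck\xi\le Ck\xi.$$

**Step 4: The gap.** In every round $t$ of epoch $k$, the profile $\bar z^t$ is within $O(\xi)$ of $z^*+v$ or $z^*+v'$. Hence $|e_j(F(\bar z^t))|\le Ck\xi$ on $S$. Off $S$, we have $0\le e_j(F(\bar z^t))\le2$ by (10).

Any strategy with mass $O(\xi)$ off $S$ thus gains at most $Ck\xi$ by deviating. This applies to $\bar z^t$ and to the strategy of every accurate index. A fixed index is accurate except with probability $Ce^{-ck^2}$.

Since $2^{k-1}\le t\le4k^42^k$, we have $k\asymp\log t$ and

$$k\xi\le C\big(k^5/\sqrt{Nt}+k^{21}/t\big).$$

Summing the failure probabilities over epochs proves (1). Enlarging $C$ covers the finitely many early epochs, uniformly in $N$. The $L^2$ bound follows because the gap is at most $2n$ and $e^{-c\log^2t}=O(t^{-2})$. ∎

## C Proofs for Theorems 6.3 and 6.4

Write $x_i\in[-1,1]$ for the mean action of role $i$ under $\bar z$. Direct computation in $A_\theta$ gives

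$$\mathrm{GAP}(\bar z)=\tfrac14\big(|x_1-\theta|+|x_2|+\theta x_2\big)\ge\tfrac14|x_1-\theta|+\tfrac18|x_2|.\tag{11}$$

**Lemma C.1.** *Let $\theta$ be uniform on a set of measure $p$. Every estimate based on data $Y$ has mean squared error at least $p^2e^{-2I(\theta;Y)}/(2\pi e)$. If $Y$ is the full history of $t$ rounds of $A_\theta$ or $\Gamma_\theta$, including all seeds, this is at least $cp^2/(Nt)$.*

*Proof.* The conditional differential entropy of $\theta$ is $\log p-I(\theta;Y)$. The first claim follows because the Gaussian maximizes entropy for a given variance.

For the second claim, let $\theta'$ be $\theta$ rounded to a grid of spacing $(Nt)^{-1/2}$. Each play contributes $O((\theta-\theta')^2)$ to the divergence between the laws of the two histories. With $H$ denoting entropy,

$$I(\theta;Y)\le H(\theta')+\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta'})\le\tfrac12\log(Nt)+C.\qquad∎$$

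**Proof of Theorem 6.3.** Part (a) follows from (11) and Lemma C.1, applied to the estimate $x_1^t$.

For (b) and (c), we use games whose losses do not depend on the column. Each row agent then faces a two-armed bandit that no other agent affects. The gap is the difference between the two means times the population's weight on the worse row.

For (b), take row means $(0,\frac12)$ and $(0,-\frac12)$. Under an oblivious rule, the laws $P$ and $P'$ of one agent's infinite history do not depend on $N$. We use the change of measure of Lai & Robbins (1985). Suppose that the expected gaps are summable in the first game. Then row 2 has a finite expected number of plays, so $\mathrm{KL}(P\|P')<\infty$ and $P\ll P'$. With positive $P'$-probability, row 2 is therefore played finitely often. The worse row of the second game is then played infinitely often, so its sum diverges.

For (c), take row means $(h,-h)$ and $(-h,h)$ with $h=1/(8\sqrt t)$. The two laws of one agent's history have divergence at most $3th^2$, so their total variation distance is below $1/2$. The agent's expected weights on the worse row in the two games therefore sum to at least $1/2$. Averaging over agents shows that one game has expected gap at least $h/2$. ∎

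**Proof of Theorem 6.4.** Given $\theta$, the full past and its own action, the agent's loss in round $s$ has mean $m=(\sigma_1-\theta)x_2^s/4$. By (11), $|m|\le3\,\mathrm{GAP}(\bar z^s)$. The divergence of this loss from a fair sign is at most $m^2$.

Compare the agent's history $Y$ with the history it would generate if all its losses were independent fair signs. The latter does not depend on $\theta$. The chain rule and convexity of the divergence give

$$I(\theta;Y)\le9\sum_{s\le t}\mathbb E\,\mathrm{GAP}(\bar z^s)^2.$$

Lemma C.1 completes the proof. ∎

## D Proof of Theorem 7.1

**Generic games.** Let $z^*(\ell)$ be the lexicographically smallest equilibrium of the game $\ell$. This map is semialgebraic, so it is continuous at almost every game. Let $S$ be the support of $z^*(\ell)$, and define $L$ and $\Pi$ as in Section 5.

By Harsanyi (1973), every equilibrium of almost every game is regular. This means that actions off $S$ are strictly worse than a best response, and that $J=\Pi\,DF(z^*)\,\Pi$ is invertible on $L$. Let $d=\dim L$. The Cayley–Hamilton theorem gives

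$$J^{-1}=\sum_{l=0}^{d-1}\beta_lJ^l\quad\text{on }L.$$

At a game with these properties, $S$ is locally constant and the $\beta_l$ are continuous.

Number each role's actions from 1. We also require that, from the profile where all roles play action 1, a switch by any one role to action 2 changes every other role's loss. Almost every game satisfies all of these conditions. Fix such a game. Below, $o(1)$ refers to $N\to\infty$.

**Stage 1.** Let $B_0=\lceil\log^4N\rceil$. The agents play each pure profile for $B_0$ rounds, and each agent estimates its own role's loss table.

Next, for each role $i$ and each entry of its table, there is a block of $B_0$ rounds. An agent of role $i$ whose estimate of that entry is $y$ plays action 2 with probability $(1+y)/2$, and action 1 otherwise. All other agents play action 1. Their mean loss is a nonconstant affine function of $\bar y$, whose coefficients they have estimated. Each of them inverts its estimate of this function.

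By the Azuma–Hoeffding inequality, for large $N$ all empirical means are within $1/\log N$ of their expectations, with probability at least $1-N^{-3}$. Every agent then has a private estimate of the whole game with error $o(1)$, uniformly over agents. From it, the agent computes the correct $S$, an anchor supported on $S$, and coefficients $\beta_l^a$. These satisfy $r^a=z^*+o(1)$ and $\beta_l^a=\beta_l+o(1)$. If $d=0$, the agents play $z^*$ from then on and the proof is complete.

**Stage 2.** Let $k_0=\lceil\log_2N\rceil$. In epoch $k\ge1$, an evaluation lasts $B_k=B_02^{(k-k_0)_+}$ rounds. It uses no added exploration and returns the projection by $\Pi$ of the importance-weighted estimate. Each agent proceeds as follows.

1. Evaluate $r^a$, and call the result $v_0^a$.
2. For $l=1,\dots,d-1$, evaluate $r^a+v_{l-1}^a$, and let $v_l^a$ be the result minus $v_0^a$.
3. Reset the anchor to $r^a-\sum_l\beta_l^av_l^a$.

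An agent that meets an undefined instruction in either stage plays uniformly thereafter.

**Analysis.** Consider the time before any played strategy leaves a small fixed neighborhood of $z^*$. Importance weights on $S$ are then bounded. Put $\nu_k=C\sqrt{\log(Nk)/B_k}$. By Azuma's inequality, Lemma B.2 and a union bound, the following hold in all epochs with probability at least $1-N^{-3}$.

- Every individual estimation error is at most $\nu_k$.
- Every population average of these errors, with weights $1$ or $\beta_l^a$, is at most $\nu_k/\sqrt N$.

Let $h_k=\bar r-z^*$ at the start of epoch $k$. Each $v_l^a$ is a common vector plus at most two estimation errors. The common vector is $\Pi F(\bar r)$ for $l=0$, and $\Pi F(\bar r+\bar v_{l-1})-\Pi F(\bar r)$ otherwise. By Taylor expansion and induction on $l$, it equals

$$J^{l+1}h_k+O\big(\|h_k\|^2+\nu_k/\sqrt N\big).$$

Since $\sum_l\beta_lJ^{l+1}=I$ on $L$, we obtain, for a small enough neighborhood and large $N$,

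$$\|h_{k+1}\|\le\tfrac14\|h_k\|+C\nu_k/\sqrt N.$$

Because $\nu_{k+1}\ge\nu_k/\sqrt2$, this gives $\|h_k\|\le4^{1-k}\|h_1\|+C\nu_k/\sqrt N$.

Each agent's played strategies stay within $C\sum_k(\|h_k\|+\nu_k)=o(1)$ of its first anchor. No strategy therefore leaves the neighborhood.

For $k>k_0$, every population strategy of epoch $k$ is within $C\nu_k/\sqrt N$ of $z^*$. A round $t$ of epoch $k$ satisfies $k\le t\le C(B_0k_0+B_k)$. Once $t\ge C'\log^5N$ for a large constant $C'$, it follows that $k>k_0$ and $B_k\ge ct$. The gap is Lipschitz and vanishes at $z^*$, which proves the theorem. ∎

## E Proof of Theorem 7.2

Constants in this appendix are absolute. As before, $x_i$ is the mean action of role $i$.

**Approximate equilibria.** We have $4\,\mathrm{GAP}=\sum_i(x_if_i(x)+|f_i(x)|)$, and each summand is nonnegative. Suppose that $\mathrm{GAP}\le\varepsilon$ with $\varepsilon$ small.

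The summands of roles 3 and 5 add up to $x_2x_5/2+|x_5|+|f_5|\ge|f_3|/2+|f_5|$. Roles 4 and 6 behave in the same way. Thus $f_3,\dots,f_6=O(\varepsilon)$, and $f_1=x_2^3/4+O(\varepsilon)$.

By symmetry, assume $x_2\ge0$. Role 2's summand gives $f_2\le4\varepsilon$, so $x_1\ge-3/4$. Role 1's summand then gives $f_1\le16\varepsilon$, so $x_2=O(\varepsilon^{1/3})$. Role 2's summand now gives $|f_2|\le8\varepsilon$. In summary,

$$|f_i(x)|\le C\varepsilon\ \text{ for all }i,\qquad|x_2|,|x_3|,|x_4|\le C\varepsilon^{1/3}.\tag{12}$$

**Setup.** Suppose that $\Theta_N$ has measure $p>0$, and draw $\theta$ uniformly from it. Put $t_0=\lceil N^{0.01}\rceil$, $t=\lceil N^{0.05}\rceil$ and $\varepsilon=N^{-0.49}$. Let $\mathcal H$ be the full history through round $t_0$, including all seeds. Except with probability $N^{-2}$, (12) holds in all rounds $s\in(t_0,t]$.

For an agent of role $i$, let $Y^s$ be its action times its loss. Given $\theta$, the past and its action, $Y^s$ is a sign with mean $f_i(x^s)/4$.

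**Roles 2, 3 and 4 are nearly predictable from $\mathcal H$.** Fix $i\in\{2,3,4\}$. Define a reference law in which the agents of role $i$ continue from $\mathcal H$ but receive independent fair signs $Y^s$. Given $\mathcal H$, the agents are independent under this law, and the law does not depend on $\theta$.

Under the true law, the product of the signs of two distinct agents has conditional mean $f_i(x^s)^2/16+O(1/N)$. The error comes from sampling partners without replacement. Bounding KL by $\chi^2$, the pair has divergence at most $C(f_i(x^s)^2+N^{-2})$ from two fair signs. By the chain rule, convexity and (12), the two agents' joint history has expected divergence at most $Ct\varepsilon^2$ from the reference law.

Let $m_i^s$ be the reference expectation of $x_i^s$ given $\mathcal H$. Expand the square over pairs of agents and apply Pinsker's inequality to each distinct pair. This gives

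$$\mathbb E(x_i^s-m_i^s)^2\le4/N+C\sqrt t\,\varepsilon\le C\sqrt t\,\varepsilon.$$

Clip $m_2^s,m_3^s,m_4^s$ to the interval $[-C\varepsilon^{1/3},C\varepsilon^{1/3}]$ of (12), and let $m^s$ be their product. Then

$$\mathbb E\big(f_1(x^s)-m^s\big)^2\le C\varepsilon^{4/3}\sqrt t\,\varepsilon+CN^{-2}\le C\sqrt t\,\varepsilon^{7/3}.\tag{13}$$

**Role 1 cannot respond to $\theta$.** Define a reference law for one agent of role 1 by giving it independent signs with means $m^s/4$. This law depends only on $\mathcal H$. By (13) and the chain rule, the agent's true history has expected divergence at most $Ct^{3/2}\varepsilon^{7/3}\le CN^{-1.06}$ from it.

Apply Pinsker's inequality to each agent and average. We obtain an $\mathcal H$-measurable variable $\hat\theta$, the average of the reference expectations, with

$$\mathbb E\big(\mathbb E[x_1^t\mid\theta,\mathcal H]-\hat\theta\big)^2\le CN^{-1.06}.$$

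The assumed gap bound at round $t$, together with (12) for $f_2$, gives $\mathbb E(x_1^t-\theta)^2\le CN^{-1.03}$. Jensen's inequality and the triangle inequality now yield

$$\mathbb E(\hat\theta-\theta)^2\le CN^{-1.03}.$$

Since $\hat\theta$ uses only $t_0$ rounds, Lemma C.1 gives $\mathbb E(\hat\theta-\theta)^2\ge cp^2N^{-1.01}$. Hence $p\le CN^{-0.01}$.

If the conclusion of Theorem 7.1 holds in $\Gamma_\theta$, then $\theta\in\Theta_N$ for all large $N$. By Fatou's lemma, the set of such $\theta$ has measure zero. ∎
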